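# Refined Sub-sampled Newton Methods without Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sub-sampled Newton methods minimize a large convex finite sum while forming the Hessians of only a few summands. Ye, Luo and Zhang proved that a sample of fixed size, refined by Hessian-vector products, gives superlinear and quadratic convergence for strongly convex objectives. We remove strong convexity. It suffices that the summands are $C^m$ and that the objective grows at least like the $m$-th power of the distance to its minimizers, for some $m\ge2$. On such problems even the exact Newton method can be only linearly convergent.

Our method, *Layered Sub-sampled Newton*, keeps one sample for the whole run. It uses one gradient per iteration, and its bound on Hessian-vector products is no larger than that of the refined method. It converges superlinearly when the minimizer is unique. When the top derivative is Lipschitz it converges quadratically, with or without uniqueness. With restarts, it converges quadratically on every finite sum of real-analytic convex functions that attains its minimum. We also prove that no algorithm is superlinear if one order of smoothness, or the growth condition, is given up.

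## 1 Introduction

This paper is about the problem

$$\min_{x\in\mathbb R^p}F(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

where the $f_i$ are convex and $n$ is large. A gradient or a Hessian-vector product takes one pass over the data, while forming the Hessian is far more expensive. Sub-sampled Newton methods therefore average the Hessians of a random sample $\mathcal S$ of the summands.

A fixed sample alone usually gives a linear rate. Ye, Luo and Zhang [1] improved the sampled direction by iterative refinement, until its residual in the Newton system falls below a tolerance $tol$. The main theorem on their method, ReSubNewton, assumes

$$\|\nabla^2f_i\|\le K,\qquad\nabla^2F\succeq\sigma I\succ0,\qquad|\mathcal S|\ge\frac{16K^2\log(2p/\delta)}{\sigma^2\epsilon^2}.$$

It gives superlinear convergence if $tol/\|\nabla F\|\to0$. It gives quadratic convergence if $tol=O(\|\nabla F\|^2)$ and the Hessian is Lipschitz. An iteration takes one gradient and at most $\log\frac{K\|\nabla F\|}{\sigma\,tol}/\log\frac1\epsilon$ refinement steps.

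Both bounds are infinite when $\sigma=0$, and the Newton direction itself becomes the wrong target. For $F(x)=x^4$, every step $v$ with $|F''(x)v-F'(x)|\le|F'(x)|$ satisfies $|x-v|\ge|x|/3$. So no amount of sampling or refinement makes an inexact Newton method superlinear there. This raises three questions.

1. Is quadratic convergence possible with a fixed sample and one gradient per iteration when $F$ grows more slowly than a quadratic?
2. What replaces $K/\sigma$ in the sample size?
3. How much smoothness and growth does superlinear convergence require?

Our contributions are the following answers.

1. Layered Sub-sampled Newton (LaSubNewton) attains both rates of [1] under growth of any finite order (Theorem 3). It accesses the full sum only through one gradient and Hessian-vector products at the same point. For analytic summands the growth condition holds automatically (Corollary 5).
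2. The directions in which $F$ is flat form a chain of subspaces. A uniform sample of size $O(\kappa\log p)$ has *exactly* the same chain (Theorem 2). Here $\kappa$ is always finite, and $\kappa\le K/\sigma$ in the setting of [1]. The sample can therefore correct the error in all flat directions with no further pass over the data.
3. Consider convex $C^k$ functions with a unique minimizer and growth of order $m$. Superlinear convergence with boundedly many evaluation points per iteration is possible on this class if and only if $k\ge m$ (Theorems 3 and 6).

### 1.1 Related Work

Local rates for sub-sampled Newton methods were established in [3, 4, 5]. A sample size linear in $K/\sigma$ is known in the strongly convex case [2], and we do not claim it as new. Hessian averaging [6, 7, 8] is superlinear with a fixed sample size and no Hessian-vector products. Agafonov et al. [9] obtain quadratic convergence from Hessians of increasing accuracy. The superlinear guarantees in all these works need strong convexity near the solution.

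With full Hessians, Li et al. [10] proved quadratic convergence of a regularized Newton method under a local error bound, which means growth of order 2. Mordukhovich et al. [11] obtained superlinear convergence for growth of order below 3. For uniformly convex functions of degree $m$, Doikov and Nesterov [12] showed that a tensor method of order $r$ converges with order $r/(m-1)$. A quadratic rate then uses the derivatives of the whole objective up to order $2m-2$.

For singular equations, Newton's method can be accelerated under regularity conditions on higher derivatives [13, 14]. Deflation [15, 16, 17] restores quadratic convergence for polynomial systems by adding differentiated equations. These methods work with the whole system.

We borrow several ideas:

- Differentiating until a root becomes simple is the idea behind deflation, and treating successive kernels separately appears in [14].
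- The chain of flat subspaces was used in harmonic analysis by Schulz [18]. Parts 1 and 2 of Theorem 1 are essentially his.
- The refinement loop is from [1], and truncating the spectrum of a sampled Hessian appears in [3].
- Our lower bound is a bisection argument. Sikorski and Trojan [19] proved an analogue of its second part for root finding.

## 2 Notation and Preliminaries

### 2.1 Notation

Norms are Euclidean or spectral, and all projectors are orthogonal. The $k$-th derivative $D^kf(x)$ is a symmetric $k$-linear form, and $w^l$ denotes $l$ copies of the argument $w$. Thus $D^kf(x)[w^k]$ is a number, $D^kf(x)[w^{k-1}]$ is a vector, and $D^kf(x)[w^{k-2}]$ is a symmetric matrix.

For a symmetric matrix with eigendecomposition $T=\sum_l\lambda_lu_lu_l^T$ and a threshold $\theta>0$, put

$$R_\theta(T)=\sum_{\lambda_l>\theta}u_lu_l^T,\qquad T^\dagger_\theta=\sum_{\lambda_l>\theta}\lambda_l^{-1}u_lu_l^T.$$

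The sample $\mathcal S$ is drawn uniformly with replacement. We write $F_{\mathcal S}=\frac1{|\mathcal S|}\sum_{i\in\mathcal S}f_i$ and $H(x)=\nabla^2F_{\mathcal S}(x)$.

A sequence $x^{(t)}\to\bar x$ converges *superlinearly* if $\|x^{(t+1)}-\bar x\|=o(\|x^{(t)}-\bar x\|)$. It converges *quadratically* if $\|x^{(t+1)}-\bar x\|=O(\|x^{(t)}-\bar x\|^2)$. Finite termination at a minimizer counts as both.

### 2.2 Assumptions

Each $f_i$ is convex and twice differentiable. Let $X^*$ be the set of minimizers of $F$ and $F^*$ the minimum value.

**Assumption 1.** There are an integer $m\ge2$, a point $x^*\in X^*$ and a constant $c>0$ such that, in a neighborhood of $x^*$, each $f_i$ is $C^m$ and

$$F(x)-F^*\ge c\,\operatorname{dist}(x,X^*)^m.\tag{2}$$

Throughout, $J=\lfloor m/2\rfloor$. Strong convexity implies (2) with $m=2$.

## 3 Flat Directions of Convex Functions

Let $f$ be convex and $C^m$ near $z$. Define

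$$b_{f,z}(x)=f(x)-f(z)-\nabla f(z)^T(x-z)\ge0,$$

$$V_j(f,z)=\{v:\ b_{f,z}(z+tv)=o(t^{2j})\text{ as }t\to0\},\qquad0\le j\le J.$$

These sets decrease with $j$. The first two are $V_0(f,z)=\mathbb R^p$ and $V_1(f,z)=\ker\nabla^2f(z)$.

**Theorem 1.** *Each $V_j(f,z)$ is a linear subspace. Let $1\le j\le J$, let $w_1,w_2,\ldots\in V_{j-1}(f,z)$, and let $v,v'\in V_j(f,z)$.*

1. *$D^kf(z)[w_1,\dots,w_k]=0$ for $2\le k\le2j-1$.*
2. *The form $q(w)=D^{2j}f(z)[w^{2j}]$ on $V_{j-1}(f,z)$ is convex and nonnegative, with zero set $V_j(f,z)$. Moreover $q(w+v)=q(w)$ and $D^{2j}f(z)[v,w_1,\dots,w_{2j-1}]=0$.*
3. *If $j<J$, then $D^{2j+1}f(z)[v,v',w_1,\dots,w_{2j-1}]=0$.*

Write $V_j=V_j(F,x^*)$, and call $E_j=V_{j-1}\cap V_j^\perp$ the $j$-th *layer*. Along a nonzero direction in $E_j$, the function $F-F^*$ vanishes to order exactly $2j$. Let $\Pi_j$ be the projector onto $V_j$, and let $R_j=\Pi_{j-1}-\Pi_j$ be the projector onto $E_j$. Define

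$$\kappa=\max_{j:\,E_j\ne\{0\}}\frac{K_j}{\sigma_j},\qquad K_j=\max_i\max_{\substack{v\in E_j\\ \|v\|=1}}D^{2j}f_i(x^*)[v^{2j}],\qquad\sigma_j=\min_{\substack{v\in E_j\\ \|v\|=1}}D^{2j}F(x^*)[v^{2j}].$$

If all layers are trivial, set $\kappa=1$. Theorem 1 gives $\sigma_j>0$, so $\kappa$ is finite. Under the assumptions of [1], $E_1=\mathbb R^p$ and $\kappa\le K/\sigma$.

**Theorem 2.** *Let Assumption 1 hold, let $0<\delta<1$ and $0<\epsilon\le1/2$, and let*

$$|\mathcal S|\ge\frac{12\kappa\log(2p/\delta)}{\epsilon^2}.\tag{3}$$

*With probability at least $1-\delta$, we have $V_j(F_{\mathcal S},x^*)=V_j$ for all $j\le J$, and*

$$(1-\epsilon/2)\nabla^2F(x^*)\preceq H(x^*)\preceq(1+\epsilon/2)\nabla^2F(x^*).\tag{4}$$

The gradient of $F_{\mathcal S}$ generally does not vanish at $x^*$. For $j\ge2$, however, its derivative of order $2j-1$ does vanish there on $V_{j-1}$. This gives equations for $x^*$ that involve only the sample and have no sampling error.

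## 4 Layered Sub-sampled Newton Method

### 4.1 Algorithm Description

An iteration sweeps once through the layers. On $E_1$ it takes a refined Newton step for $\nabla F=0$. On $E_j$, for $j\ge2$, it takes a Newton step for the sample's equation of order $2j-1$, contracted along one random direction.

The subspaces are unknown and are estimated during the sweep. Each is estimated *after* the step on the layer above it. The remaining error then lies almost entirely in that subspace, and part 3 of Theorem 1 makes the estimate accurate to second order.

Higher derivatives are replaced by differences of sampled Hessians along a line, with step $h$:

$$\Delta^k(y,\zeta)=h^{-k}\sum_{l=0}^k(-1)^{k-l}\binom klH(y+lh\zeta).$$

**Algorithm 1: Layered Sub-sampled Newton.**

*Input:* $x^{(0)}$, $J$, $\epsilon$, the sample size, and tolerances $0<tol_t\le\|\nabla F(x^{(t)})\|$.

Draw $\mathcal S$ and, independently, $\xi\sim N(0,I_p)$. Keep both for the whole run. For $t=0,1,\dots$:

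1. Compute $g=\nabla F(x^{(t)})$, and stop if $g=0$. Set $\theta=1/\log(2+1/\|g\|)$ and $h=tol_t$.
2. Set $M=H(x^{(t)})^\dagger_\theta$ and $v=Mg$. Repeat $\big\lfloor\log\frac{\|g\|}{tol_t}\big/\log\frac1\epsilon\big\rfloor$ times:
$$v\leftarrow v+M\big(g-\nabla^2F(x^{(t)})v\big).$$
3. Set $y_1=x^{(t)}-v$ and $P_1=I-R_\theta(H(y_1))$.
4. For $j=2,\dots,J$, let $\zeta=P_{j-1}\xi$ and $\widehat T_j(y)=P_{j-1}\Delta^{2j-2}(y,\zeta)P_{j-1}$, and set
$$y_j=y_{j-1}-\widehat T_j(y_{j-1})^\dagger_\theta\,\Delta^{2j-3}(y_{j-1},\zeta)\,\zeta,\qquad P_j=P_{j-1}-R_\theta\big(\widehat T_j(y_j)\big).$$
5. Set $x^{(t+1)}=y_J$.

Our main result is the following.

**Theorem 3.** *Let Assumption 1 hold, let $0<\delta<1$ and $0<\epsilon\le1/2$, and let the sample size satisfy (3). With probability at least $1-\delta$ there is $\gamma\in(0,1]$ such that, whenever $\|x^{(0)}-x^*\|\le\gamma$ and $tol_t\le\gamma\|\nabla F(x^{(t)})\|$ for all $t$, Algorithm 1 has the following properties.*

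1. *If the minimizer is unique and $tol_t/\|\nabla F(x^{(t)})\|\to0$, the iterates converge to it superlinearly.*
2. *If each $D^{2J}f_i$ is Lipschitz near $x^*$ and $tol_t=O(\|\nabla F(x^{(t)})\|^2)$, the iterates converge quadratically to a minimizer. Uniqueness is not required.*

*An iteration uses one gradient and at most $\log\frac{\|\nabla F(x^{(t)})\|}{tol_t}/\log\frac1\epsilon$ products with $\nabla^2F(x^{(t)})$. It evaluates the sampled Hessian at no more than $m^2/2$ points.*

### 4.2 Algorithm Analysis

Only steps 1 and 2 touch the full sum. Apart from evaluating $H$, the other steps take $O(mp^3+m^2p^2)$ operations. The failure probability $\delta$ covers the whole infinite run.

In part 2, take $tol_t=\|\nabla F(x^{(t)})\|^2$. Then distance $\eta\to0$ from $X^*$ is reached with $O(\log\log(1/\eta))$ gradients and $O(\log(1/\eta))$ products. These are the orders that [1] obtains under strong convexity.

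If $\nabla^2F(x^*)\succ0$, we may take $m=2$. The threshold is then inactive near $x^*$, and Algorithm 1 is ReSubNewton with a reused sample and a preset number of refinements. In this case the proof uses Lipschitz continuity only of $\nabla^2F$.

The algorithm is given neither the layers nor their dimensions. When the minimizer is unique it does not need $J$ either. Once $P_j=0$ the remaining layers do nothing, and the proof shows that near $x^*$ this happens by $j=J$.

### 4.3 Application Range

Assumption 1 covers sums of convex polynomials, logistic terms, log-sum-exp terms and other analytic convex losses, whenever the minimum is attained (Corollary 5). No ridge term or rank condition is needed.

The case $n=1$ is also of interest. It gives a quadratically convergent method for any smooth convex function satisfying (2). Each iteration uses one gradient and at most $m^2/2$ Hessians, in every dimension. We know of no earlier result of this form.

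As in [1], the analysis is asymptotic and assumes exact arithmetic. The radius $\gamma$ and the constants in the rates depend on the problem and on the draw. A Hessian that is nearly singular, but not singular, still gives a large $\kappa$.

### 4.4 Comparison with Previous Work

Table 1 compares the local guarantees.

| Method | Growth required | Derivatives of the full sum | Hessian sample | Rate |
|---|---|---|---|---|
| ReSubNewton [1] | strong convexity | gradient, products | fixed size | quadratic |
| Hessian averaging [6, 7] | strong convexity | gradients | fixed size | superlinear |
| Regularized Newton [10] | order 2 | gradient, Hessian | all $n$ | quadratic |
| Proximal Newton [11] | order below 3 | gradient, Hessian | all $n$ | superlinear |
| Tensor method [12] | uniform convexity of degree $m$ | up to order $2m-2$ | all $n$ | quadratic |
| LaSubNewton | any finite order | gradient, products | fixed size | quadratic |

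*Table 1. Local convergence of Newton-type methods on convex problems.*

## 5 Beyond the Local Theorem

### 5.1 Global Convergence

Let $w_0,w_1,\dots$ be any sequence with $F(w_r)\to F^*$. For instance, it may come from gradient descent with an Armijo line search, started anywhere. The *restarted method* runs Algorithm 1 from $w_0$ with $tol_t=\|\nabla F(x^{(t)})\|^2$. As soon as the run from $w_r$ has $\|\nabla F(x^{(t)})\|>2^{-t}$, it is abandoned. A new run then starts from $w_{r+1}$, with $t=0$ and the same $\mathcal S$ and $\xi$.

**Theorem 4.** *Let Assumption 1 and (3) hold, and let each $D^{2J}f_i$ be Lipschitz near $x^*$. Suppose that $X^*$ is an affine subspace, possibly a single point. With probability at least $1-\delta$, the restarted method abandons finitely many runs, and its last run converges quadratically to a minimizer.*

**Corollary 5.** *Let the $f_i$ be convex and real-analytic on $\mathbb R^p$, and let $F$ attain its minimum. Then $X^*$ is affine, and Assumption 1 holds for every sufficiently large $m$. For such $m$ and a sample of size (3), the conclusion of Theorem 4 holds.*

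### 5.2 Necessity of the Assumptions

The lower bound already holds for $n=p=1$. Consider any deterministic or randomized algorithm that chooses points $y_1,y_2,\dots$ adaptively. At each point it learns the value and all derivatives of the objective.

**Theorem 6.** *Fix such an algorithm and an integer $m\ge2$. Consider the two classes:*

1. *functions that satisfy (2) and have a locally Lipschitz derivative of order $m-1$;*
2. *$C^\infty$ functions.*

*Each class contains a convex function with a unique minimizer $x^*$ on which, from every rational starting point, almost surely*

$$\liminf_{N\to\infty}|y_N-x^*|^{1/N}>0.$$

Hence a method with boundedly many evaluation points per iteration, its iterate among them, is not locally superlinear on either class. In Theorem 3, continuity of the $m$-th derivative cannot be weakened to boundedness, and condition (2) cannot be dropped.

## 6 Conclusion

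Quadratic convergence with a fixed Hessian sample does not depend on strong convexity. Convex summands are flat wherever their sum is, so a small sample carries exact information in the directions where Newton's method fails. LaSubNewton uses this information under growth of any finite order, and Theorem 6 shows that its conditions for superlinear convergence are sharp. Explicit convergence radii and the behavior in floating-point arithmetic remain to be studied.

## Appendix A. Some Important Lemmas

**Lemma 7** (matrix Chernoff bound [20]). *Let $X_1,\dots,X_s$ be independent symmetric $d\times d$ matrices with $0\preceq X_l\preceq\kappa I$ and $\mathbb EX_l=I$. For $0<u\le1$,*

$$\mathbb P\Big(\Big\|\frac1s\sum_lX_l-I\Big\|>u\Big)\le2d\exp\Big(-\frac{su^2}{3\kappa}\Big).$$

**Lemma 8.** *(a) Let $k$ be odd, and let $\phi\ge0$ be $C^k$ near $0\in\mathbb R$. If its derivatives of orders $0,\dots,k-1$ vanish at $0$, so does the $k$-th.*

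*(b) A finite convex function $\phi$ on a Euclidean space that vanishes on a line $z+\mathbb Rv$ satisfies $\phi(x+v)=\phi(x)$ for all $x$.*

*Proof.* (a) Otherwise $\phi$ would change sign at $0$.

(b) For $0<a<1$ put $x_a=(x-az)/(1-a)$. Then $x+v=(1-a)x_a+a(z+v/a)$, so $\phi(x+v)\le(1-a)\phi(x_a)$. Letting $a\to0$ gives $\phi(x+v)\le\phi(x)$. The same argument with $-v$ gives the reverse inequality. ∎

**Lemma 9.** *Let $R$ be a projector, and let $T=RTR\succeq\lambda R$ with $\lambda>0$. Let $\widehat T$ be symmetric, with $\|\widehat T-T\|<\lambda/2$, and let $0<\theta\le\lambda/2$. Suppose that either $\|\widehat T-T\|\le\theta$ or $\operatorname{rank}\widehat T\le\operatorname{rank}R$. Then $\widehat R=R_\theta(\widehat T)$ has the same rank as $R$, and*

$$\|\widehat T^\dagger_\theta\|\le\frac2\lambda,\qquad\|\widehat R-R\|\le\frac2\lambda\|\widehat T(I-R)\|,\qquad\|\widehat T^\dagger_\theta T-R\|\le\frac4\lambda\|\widehat T-T\|.$$

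*Proof.* By Weyl's inequality, the largest $\operatorname{rank}R$ eigenvalues of $\widehat T$ exceed $\lambda/2$. Under either alternative, the others are at most $\theta$. This gives the rank statement and the first bound.

Projectors of equal rank satisfy $\|\widehat R-R\|=\|\widehat R(I-R)\|$. Since $\widehat R=\widehat T^\dagger_\theta\widehat T$, the second bound follows.

For the third, use $\widehat T^\dagger_\theta T=\widehat R-\widehat T^\dagger_\theta(\widehat T-T)$ and $\widehat T(I-R)=(\widehat T-T)(I-R)$. ∎

## Appendix B. Proofs of Theorems of Section 3

**Proof of Theorem 1.** Write $b=b_{f,z}$. The set $V_j(f,z)$ is closed under scalar multiples. It is closed under sums because

$$0\le b(z+t(v+v'))\le\tfrac12b(z+2tv)+\tfrac12b(z+2tv').$$

*Part 1.* For $w\in V_{j-1}(f,z)$, the nonnegative function $t\mapsto b(z+tw)$ is $o(t^{2j-2})$. Its derivatives at $0$ therefore vanish through order $2j-2$, and through order $2j-1$ by Lemma 8(a). Polarization on the subspace $V_{j-1}(f,z)$ gives the claim.

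*Part 2.* By part 1 and Taylor's theorem, $q(w)=(2j)!\lim_{t\to0}t^{-2j}b(z+tw)$ on $V_{j-1}(f,z)$. So $q$ is convex and nonnegative, and its zero set is $V_j(f,z)$. Lemma 8(b) gives $q(w+sv)=q(w)$ for all real $s$. Differentiate in $s$ at $0$ and polarize in $w$.

*Part 3.* For $w\in V_{j-1}(f,z)$, the function $\phi(t)=v^T\nabla^2f(z+tw)v$ is nonnegative, and $\phi^{(k)}(0)=D^{k+2}f(z)[v,v,w^k]$. By parts 1 and 2 this vanishes for $k\le2j-2$. By Lemma 8(a) it also vanishes for $k=2j-1$. Polarize in $v$ and in $w$. ∎

**Proof of Theorem 2.** The functions $b_{f_i,x^*}$ are nonnegative, and they average to $b_{F,x^*}$ over all $i$ and to $b_{F_{\mathcal S},x^*}$ over $\mathcal S$. Hence

$$V_j=\bigcap_{i=1}^nV_j(f_i,x^*)\subseteq\bigcap_{i\in\mathcal S}V_j(f_i,x^*)=V_j(F_{\mathcal S},x^*).\tag{5}$$

For each nontrivial layer we define symmetric operators $Y_{ij}$ on $E_j$ such that

$$0\preceq Y_{ij}\preceq I,\qquad\ker Y_{ij}=E_j\cap V_j(f_i,x^*),\qquad\bar Y_j:=\frac1n\sum_iY_{ij}\succeq\frac I\kappa.$$

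For $j=1$, each $\nabla^2f_i(x^*)$ vanishes on $V_1$ by (5). Let $Y_{i1}$ be its restriction to $E_1$, divided by $K_1$.

For $j\ge2$, let $Y_{ij}$ be the projector in $E_j$ with the required kernel. Take a unit vector $v\in E_j$. By (5), $E_j\subseteq V_{j-1}(f_i,x^*)$, so part 2 of Theorem 1 for $f_i$ gives

$$D^{2j}f_i(x^*)[v^{2j}]=D^{2j}f_i(x^*)[(Y_{ij}v)^{2j}]\le K_j\|Y_{ij}v\|^{2j}\le K_j\,v^TY_{ij}v.$$

Averaging over $i$ yields $v^T\bar Y_jv\ge\sigma_j/K_j\ge1/\kappa$.

Apply Lemma 7 to $\bar Y_j^{-1/2}Y_{ij}\bar Y_j^{-1/2}$, $i\in\mathcal S$, with $u=\epsilon/2$. By (3), the failure probability is at most $\delta\dim(E_j)/p$. These probabilities sum to at most $\delta$.

Suppose that no failure occurs. The case $j=1$ is (4). For every $j$, the sample mean of the $Y_{ij}$ is nonsingular, so $E_j\cap V_j(F_{\mathcal S},x^*)=\{0\}$. If $V_{j-1}(F_{\mathcal S},x^*)=V_{j-1}$, then

$$V_j\subseteq V_j(F_{\mathcal S},x^*)\subseteq V_{j-1}=V_j\oplus E_j,$$

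which forces $V_j(F_{\mathcal S},x^*)=V_j$. Induction on $j$ completes the proof. ∎

## Appendix C. Convergence Analysis of LaSubNewton

**Lemma 10.** *Under Assumption 1, $X^*\subseteq x^*+V_J$, and the two sets coincide inside some open ball $B$ around $x^*$. Let $f$ be any average of the summands. Then $b_{f,x^*}$ vanishes on $X^*$, and $V_j(f,z)=V_j(f,x^*)$ for all $z\in X^*\cap B$ and $j\le J$.*

*Proof.* If $x^*+v\in X^*$, then $F(x^*+tv)=F^*$ for $0\le t\le1$. The derivatives of orders $1,\dots,m$ at $t=0$ vanish, so $v\in V_J$.

Conversely, let $v\in V_J$. Then $F(x^*+tv)-F^*=o(|t|^m)$, where Lemma 8(a) is used if $m$ is odd. By (2), $\operatorname{dist}(x^*+tv,X^*)=o(|t|)$. If $x^*$ were a boundary point of the convex set $X^*$ within $x^*+V_J$, a unit outer normal $v\in V_J$ would give distance exactly $t$ for $t>0$. So $x^*$ is an interior point, and $B$ exists.

The nonnegative functions $b_{f_i,x^*}$ average to $F-F^*$. So each vanishes on $X^*$, together with its gradient. Thus $b:=b_{f,x^*}$ vanishes on $X^*$ and equals $b_{f,z}$ for every $z\in X^*$.

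For $z,z'\in X^*\cap B$, write $z'=az+(1-a)z''$ with $z''\in X^*$ and $0<a<1$. Convexity gives $b(z'+atv)\le a\,b(z+tv)$. Hence $V_j(f,z)\subseteq V_j(f,z')$, and equality follows by symmetry. ∎

For $z\in X^*$ near $x^*$, define

$$\zeta_j=\Pi_{j-1}\xi,\qquad T_j(z)=\Pi_{j-1}\,D^{2j}F_{\mathcal S}(z)[\zeta_j^{2j-2}]\,\Pi_{j-1}.$$

**Lemma 11.** *On the event of Theorem 2, for almost every $\xi$ there is $\lambda>0$ such that $T_j(z)=R_jT_j(z)R_j\succeq\lambda R_j$ for all $1\le j\le J$ and all $z\in X^*$ near $x^*$.*

*Proof.* By Lemma 10, $V_j(F_{\mathcal S},z)=V_j$. The identity then follows from part 2 of Theorem 1. By continuity, it remains to show that $T_j(x^*)$ is positive definite on each nontrivial $E_j$.

Let $q(w)=D^{2j}F_{\mathcal S}(x^*)[w^{2j}]$ on $E_j$. By part 2 of Theorem 1, $q$ is positive away from $0$, and its Hessian at $R_j\xi$ is $2j(2j-1)T_j(x^*)$ restricted to $E_j$. This Hessian is positive semidefinite, and its determinant is a polynomial in $\xi$.

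Let $w_0$ minimize $q$ on the unit sphere of $E_j$. The function $q(w)-q(w_0)\|w\|^{2j}$ is nonnegative and vanishes at $w_0$, so $\nabla^2q(w_0)\succeq2j\,q(w_0)I\succ0$. The polynomial is therefore not identically zero, and it is nonzero almost everywhere. ∎

**Proof of Theorem 3.** Layer $j$ evaluates $H$ at no more than $2(2j-1)$ points, which totals $2J^2\le m^2/2$. The other counts can be read from the algorithm.

Fix a draw for which Theorem 2 and Lemma 11 hold, and write $f=F_{\mathcal S}$. We treat two cases together. In *Case I* the minimizer is unique. In *Case II* the $D^{2J}f_i$ are Lipschitz.

*Step 1: conventions.* Consider one iteration from a point $x\notin X^*$ in a small fixed ball around $x^*$, with $0<tol\le\|g\|$. Let $z$ be the nearest minimizer, and put $u=x-z$, $e=\|u\|$ and $T_j=T_j(z)$. By Lemma 10, $\Pi_Ju=0$, and the flat subspaces of both $F$ and $f$ at $z$ are the $V_j$.

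All estimates are for $e\to0$, uniformly in $x$ and $tol$. Convexity gives $\|g\|e\ge F(x)-F^*$, so $ce^{m-1}\le\|g\|=O(e)$. Therefore

$$h=tol=O(e),\qquad\theta\to0,\qquad e/\theta\to0.\tag{6}$$

The symbol $\varrho$ denotes any quantity that is $o(1)$ in Case I and $O(e)$ in Case II. We write $a\simeq b$ if $\|a-b\|\le O(tol)+\varrho e$. Such a difference is in particular $O(e)$.

Put $y_0=x$, $P_0=I$ and $\widehat T_1(y)=H(y)$. Each $P_j$ is a projector, because the range of $\widehat T_j$ lies in that of $P_{j-1}$. We prove by induction that

$$y_j-z\simeq\Pi_ju\quad(0\le j\le J),\qquad P_j\simeq\Pi_j\quad(0\le j<J).\tag{7}$$

Both statements hold for $j=0$. Let $1\le j\le J$ and assume them for $j-1$. Then $\zeta=P_{j-1}\xi\simeq\zeta_j$.

*Step 2: the threshold selects the correct rank.* The difference quotient has the integral form

$$\Delta^k(y,\zeta)=\int_{[0,1]^k}D^{k+2}f\big(y+h(s_1+\dots+s_k)\zeta\big)[\zeta^k]\,ds.\tag{8}$$

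So $\widehat T_j(y)=T_j+\varrho$ for any $y=z+O(e)$.

If $j<J$, or in Case II, $D^{2j}f$ is Lipschitz. The error is then $O(e)$, which is below $\theta$ by (6). If $j=J$ in Case I, then $V_J=\{0\}$ by Lemma 10, so

$$\operatorname{rank}\widehat T_J(y)\le\operatorname{rank}P_{J-1}=\operatorname{rank}\Pi_{J-1}=\operatorname{rank}R_J.$$

Lemma 9 thus applies in every case, and gives

$$\widehat T_j(y)^\dagger_\theta=O(1),\qquad R_\theta(\widehat T_j(y))=R_j+\varrho,\qquad\widehat T_j(y)^\dagger_\theta\,T_j=R_j+\varrho.\tag{9}$$

*Step 3: the correction for $j=1$.* If $E_1=\{0\}$, then $M=0$ and $y_1-z=u=\Pi_1u$. Otherwise let $A=\nabla^2F(x)$ and $\widehat R=R_\theta(H(x))$, and let $\widehat E$ be the range of $\widehat R$.

By (4), the ratio $w^T\nabla^2F(x^*)w/w^TH(x^*)w$ is within $2\epsilon/3$ of $1$ for unit vectors $w\in E_1$. By (9) and continuity, if the ball of Step 1 and $e$ are small enough,

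$$(1-\epsilon)\,w^TH(x)w\le w^TAw\le(1+\epsilon)\,w^TH(x)w\qquad(w\in\widehat E).$$

On $\widehat E$, the eigenvalues of $H(x)$ are bounded and exceed $\lambda/2$. So $\widehat RA$ has a bounded inverse on $\widehat E$. Let $\bar v\in\widehat E$ solve $\widehat RA\bar v=\widehat Rg$. Then $\bar v=O(\|g\|)$.

The iterates of the refinement loop stay in $\widehat E$. Each update multiplies $v-\bar v$ by $I-MA$, which contracts by $\epsilon$ on $\widehat E$ in the norm defined by $H(x)$. Count the initial value $Mg$ as the first update from $0$. The total number $k$ of updates satisfies $\epsilon^k\le tol/\|g\|$, so $v-\bar v=O(tol)$.

Taylor's theorem and (9) give

$$g\simeq\nabla^2F(z)u=\nabla^2F(z)R_1u\simeq A\widehat Ru.$$

Hence $\bar v\simeq\widehat Ru\simeq R_1u$, and $y_1-z\simeq u-R_1u=\Pi_1u$.

*Step 4: the correction for $j\ge2$.* Let $r=P_{j-1}\Delta^{2j-3}(y_{j-1},\zeta)\zeta$. Since $D^{2j-1}f$ is Lipschitz, (8) and Taylor's theorem give

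$$\begin{aligned}r&\simeq\Pi_{j-1}D^{2j-1}f(y_{j-1})[\zeta_j^{2j-2}]\\&\simeq\Pi_{j-1}D^{2j-1}f(z)[\zeta_j^{2j-2}]+\Pi_{j-1}D^{2j}f(z)[\zeta_j^{2j-2}]\,(y_{j-1}-z).\end{aligned}$$

The first term is zero by part 1 of Theorem 1. Since $y_{j-1}-z\simeq\Pi_{j-1}u$, we obtain $r\simeq T_ju$.

The truncated inverse of $\widehat T_j$ is unchanged by multiplication with $P_{j-1}$. So the correction equals $\widehat T_j(y_{j-1})^\dagger_\theta r$, which is $\simeq R_ju$ by (9). Thus

$$y_j-z\simeq\Pi_{j-1}u-R_ju=\Pi_ju.$$

*Step 5: the next subspace.* Let $1\le j<J$, so that $f$ is $C^{2j+2}$. Use (8), expand at $z$, and substitute $y_j-z\simeq\Pi_ju$. This gives

$$\widehat T_j(y_j)\simeq T_j+W,\qquad W=\Pi_{j-1}\,D^{2j+1}f(z)[\zeta_j^{2j-2},\Pi_ju]\,\Pi_{j-1}.$$

Clearly $W(I-\Pi_{j-1})=0$. Also $W\Pi_j=0$ by part 3 of Theorem 1, since two arguments then lie in $V_j$ and the others in $V_{j-1}$. Therefore $(T_j+W)(I-R_j)=0$, and $\widehat T_j(y_j)(I-R_j)\simeq0$.

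The second bound of Lemma 9 gives $R_\theta(\widehat T_j(y_j))\simeq R_j$. Hence $P_j\simeq\Pi_{j-1}-R_j=\Pi_j$, and (7) is proved. In Case I, the rank statement of Lemma 9 also gives $P_J=0$.

*Step 6: the rates.* Let $z_t$ be the minimizer nearest to $x^{(t)}$. Put $e_t=\|x^{(t)}-z_t\|$ and $d_t=\|x^{(t+1)}-z_t\|$. Since $\Pi_Ju=0$, statement (7) for $j=J$ reads

$$d_t\le O(tol_t)+\varrho\,e_t.\tag{10}$$

Choose $\gamma$ so small that (10) gives $d_t\le e_t/2$ whenever $\|x^{(t)}-x^*\|\le3\gamma$ and $tol_t\le\gamma\|\nabla F(x^{(t)})\|$.

We have $e_{t+1}\le d_t$. Projection onto $X^*$ is nonexpansive, so $\|z_{t+1}-z_t\|\le d_t$ and $\|z_0-x^*\|\le\gamma$. By induction, $e_t\le2^{-t}\gamma$ and $\|z_t-x^*\|\le2\gamma$. So (10) applies for all $t$.

Since $d_{t+1}\le d_t/2$, both $z_t$ and $x^{(t)}$ converge to some $\bar x\in X^*$, and

$$\|x^{(t+1)}-\bar x\|\le d_t+\sum_{k\ge t}d_k\le3d_t.$$

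Finally, $e_t\le\|x^{(t)}-\bar x\|$. By (10), $d_t=o(e_t)$ in part 1 and $d_t=O(e_t^2)$ in part 2. ∎

## Appendix D. Proofs of Theorems of Section 5

**Proof of Theorem 4.** Work on the event of Theorem 3, and put $e(x)=\operatorname{dist}(x,X^*)$. By Lemmas 10 and 8(b), each $b_{f_i,x^*}$ is invariant under translations along $X^*$. So are $F$, $\nabla F$ and every $\nabla^2f_i$. The iteration therefore commutes with these translations.

Hence there are $\rho,C>0$ such that (2) and $\|\nabla F(x)\|\le Ce(x)$ hold whenever $e(x)\le\rho$. By Step 6 above, $\rho$ can be chosen so that a run reaching this region at least halves $e$ in every later iteration and converges quadratically.

For any $x\notin X^*$, convexity on the segment from $x$ to its nearest minimizer gives

$$\|\nabla F(x)\|\ge\frac{F(x)-F^*}{e(x)}\ge c\min\{e(x),\rho\}^{m-1}.\tag{11}$$

Thus $e(w_r)\to0$. Once $e(w_r)\le\min\{\rho,1/C\}$, the run from $w_r$ has $\|\nabla F(x^{(t)})\|\le2^{-t}$ for all $t$. So some run is never abandoned. Its gradients tend to zero, so by (11) it reaches the region $e\le\rho$. ∎

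**Proof of Corollary 5.** The Łojasiewicz inequality [21] states that, near any of its zeros, a real-analytic function $\phi$ satisfies $|\phi(x)|\ge c\operatorname{dist}(x,\phi^{-1}(0))^m$ for some $c,m>0$. Apply it to $F-F^*$. Assumption 1 then holds at each minimizer for all large $m$, and all derivatives are locally Lipschitz.

By Lemma 10, every point of the closed convex set $X^*$ lies in its relative interior. So $X^*$ is affine. ∎

**Proof of Theorem 6.** *The functions.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$, and equal to $0$ outside $(-1,1)$. For $s=\pm1$ put $G_s(w)=|w-as\chi(w)|^m$. On $\frac12\le|w|\le1$, $G_s$ tends to $|w|^m$ in $C^2$ as $a\to0$. Fix $0<a\le1/8$ so that $G_s''>0$ there.

Let $s_0,s_1,\dots$ be independent uniform signs. Define

$$z_0=0,\qquad z_{k+1}=z_k+as_k4^{-k},\qquad I_k=[z_k-4^{-k},z_k+4^{-k}].$$

Each $I_{k+1}$ lies in the middle half of $I_k$, and the intervals shrink to a point $x^*$. Set

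$$F(x)=\Big|x-\sum_{k\ge0}as_k4^{-k}\chi\big(4^k(x-z_k)\big)\Big|^m.$$

Then $F(x^*)=0$, and $F(x)=|x|^m$ outside $I_0$. On $I_k\setminus I_{k+1}$, with $w=4^k(x-z_k)$,

$$F(x)=4^{-km}G_{s_k}(w),\qquad|w-as_k\chi(w)|\ge\tfrac14,\qquad|x-x^*|\le2\cdot4^{-k}.$$

So $F$ is smooth with $F''>0$ away from $x^*$, and $F(x)\ge8^{-m}|x-x^*|^m$ on $I_0$. For each $r\ge0$, we also have $F^{(r)}=O(4^{-k(m-r)})$ on $I_k\setminus I_{k+1}$. The derivatives of order below $m$ therefore tend to $0$ at $x^*$, and the $m$-th is bounded near $x^*$. Hence $F$ is convex and belongs to the first class.

For the second class, take a smooth convex $\Gamma$ that is zero on $(-\infty,0]$ and positive on $(0,\infty)$. Then $\Gamma\circ F$ is convex, with unique minimizer $x^*$. On $I_k\setminus I_{k+1}$, each $\Gamma^{(r)}(F)$ decays faster than every power of $4^{-k}$. Each derivative of $F$ grows there at most like a power of $4^k$. So all derivatives of $\Gamma\circ F$ tend to $0$ at $x^*$, and $\Gamma\circ F$ is $C^\infty$.

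Outside $I_k$, both functions are determined by $s_0,\dots,s_{k-1}$.

*The queries.* Fix the starting point and the algorithm's random seed. Choose an integer $d$ with $3\cdot4^{-d}<a$, and expose the signs in blocks of $d$.

Suppose that $s_0,\dots,s_{k-1}$ are exposed and determine all answers so far, and let $y$ be the next query. Call the next block *good* if $s_k=-1$ when $y\ge z_k$, or $s_k=1$ when $y<z_k$. This has conditional probability $1/2$. For a good block,

$$|y-x^*|\ge a4^{-k}-a\sum_{l>k}4^{-l}=\tfrac23a\,4^{-k}>2\cdot4^{-k-d}.$$

Thus $y\notin I_{k+d}$, and the exposed signs determine the answer at $y$. If the block is not good, expose another block for the same $y$.

The numbers of blocks used by successive queries are independent geometric variables of mean $2$. By the strong law of large numbers, almost surely the first $N$ queries expose at most $3dN$ signs for all large $N$. Then $|y_N-x^*|\ge\frac23a\,4^{-3dN}$.

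There are countably many rational starting points. By Fubini's theorem, some fixed sign sequence gives this bound for all of them, almost surely over the seed. ∎
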